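# A Short Proof That Posterior Tracking Is Asymptotically Optimal in Bernoulli Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit posterior tracking for fixed-confidence best-arm identification in Bernoulli bandits. In each round, this rule draws a mean vector from the posterior and pulls an arm at random from the oracle allocation of that vector. Ariu and Komiyama (2026) proved that, with generalized likelihood ratio stopping, it is δ-correct and has asymptotically optimal expected sample complexity. Most of their proof is a long-gap analysis showing that no arm is neglected. We replace that analysis by two short computations. The first shows that the expected posterior odds against an interval around the true mean decay geometrically in the number of observations. The second charges inaccurate posterior draws to pulls, at a price given by these odds. Together they show that the expected total number of inaccurate draws is finite, and the theorem follows by standard concentration. The proof uses the oracle allocation only near the true instance, and it covers every product prior with full support.

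## 1 Introduction

In fixed-confidence best-arm identification (BAI), a learner pulls arms until it can name the one with the largest mean, and it may err with probability at most δ. Garivier and Kaufmann (2016) showed that the best possible expected number of pulls is asymptotic to $T^\star(\mu)\log(1/\delta)$, where $T^\star(\mu)$ depends on the vector $\mu$ of means. Their Track-and-Stop algorithm attains this value by forcing pulls of arms that fall behind.

Ariu and Komiyama (2026) showed that posterior tracking attains the same value with no forced pulls after initialization. To our knowledge, theirs is the only existing proof. It follows the algorithm through long stretches in which some arm is never pulled, and it needs estimates of the oracle allocation far from $\mu$. This suggests a question:

*Does optimality already follow from what the algorithm does on draws close to the truth?*

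### 1.1 Contributions

We show that it does. A draw close to $\mu$ gives every arm a constant chance of being pulled. Hence the probability of an inaccurate draw for arm $i$ is at most the probability of pulling arm $i$, multiplied by a factor built from posterior odds. Once we condition on all rewards in advance, this inequality can be summed over time. The sum is bounded by a product of independent one-arm quantities, and a likelihood-ratio identity shows that each has finite mean.

This argument consists of Lemma 1 and Proposition 1. It replaces Appendices F and G of Ariu and Komiyama (2026), which prove ten lemmas over roughly twenty-four pages. The following ingredients are no longer needed:

- the decomposition of time into gaps and blocks;
- the distinction between saturated and unsaturated arms, and the separate treatment of the best arm;
- the Beta–Binomial identity and the Beta tail and anti-concentration bounds;
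- lower bounds on oracle weights away from $\mu$.

We obtain all three of their theorems at full strength, for the same algorithm and threshold. Sections 5 and 6 contain the complete proof. Besides textbook inequalities, it cites two results, both of which the original proof also uses. One is a deterministic regularity statement (Fact 1), and the other is a deviation inequality valid for every sampling rule (Fact 2). Neither concerns exploration.

### 1.2 Related work

Tabata et al. (2023) introduced posterior tracking for classification bandits. The BAI algorithm and the guarantees studied here are due to Ariu and Komiyama (2026), whose exploration proof adapts the long-gap method of Kaufmann et al. (2012). We keep their stabilization time, their martingale comparison of pull counts with target weights, and their passage from stabilization to stopping. Our contribution is the exploration argument.

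That argument draws on a different analysis of Thompson sampling. Agrawal and Goyal (2013) charge pulls of a suboptimal arm to pulls of the best arm, at a price equal to posterior odds. They bound the expected odds through estimates of partial binomial sums. Wang and Chen (2018) and Perrault et al. (2020) use products of inverse posterior probabilities in combinatorial bandits, where several coordinates of a draw must be accurate at once. The latter paper also addresses the dependence between pull counts and rewards. Proposition 1 adapts these ideas to posterior tracking.

Lemma 1 is a two-sided analogue of the odds bound of Agrawal and Goyal, with a different proof. Restricting the denominator of a posterior to a small set and applying convexity is a standard step in Bayesian asymptotics (Ghosal et al., 2000). Liu and Li (2016) use a related likelihood-ratio computation to show that, in a countable model, the inverse posterior mass of the truth is a martingale.

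Sections 2 and 3 describe the model and the algorithm, and Section 4 states the results. Section 5 proves exploration and stabilization. Section 6 derives correctness and optimality. Two short appendices give by-products that the main proof does not use.

## 2 Setting

Fix $K\ge2$ and a vector $\mu\in(0,1)^K$ with a unique best arm $a^\star$. We use the standard reward-table model (Lattimore and Szepesvári, 2020). The entries of $Y=(Y_{i,n})_{1\le i\le K,\,n\ge1}$ are independent, $Y_{i,n}\sim\mathrm{Bern}(\mu_i)$, and the $n$-th pull of arm $i$ returns $Y_{i,n}$.

Let $I_t$ be the arm pulled in round $t$, and put

$$N_i(t)=\sum_{s\le t}\mathbf 1\{I_s=i\},\qquad \bar Y_{i,n}=\frac1n\sum_{\ell\le n}Y_{i,\ell},\qquad \hat\mu_i(t)=\bar Y_{i,N_i(t)}.$$

All probabilities and expectations refer to the fixed instance $\mu$.

### 2.1 Posterior and oracle quantities

Each arm has a prior $\pi_i$, a probability measure on $(0,1)$ that gives positive mass to every nonempty open subinterval. This includes the integer-parameter Beta priors of Ariu and Komiyama (2026). After $n\ge0$ observations of arm $i$, its likelihood and posterior are

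$$L_{i,n}(x)=\prod_{\ell\le n}x^{Y_{i,\ell}}(1-x)^{1-Y_{i,\ell}},\qquad \pi_{i,n}(dx)\propto L_{i,n}(x)\,\pi_i(dx).$$

The joint posterior after round $t$ is $\Pi_t=\bigotimes_i\pi_{i,N_i(t)}$.

Let $d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, with $0\log0=0$, and let $\Delta_K$ be the probability simplex. For $x\in(0,1)^K$, let $a^\star(x)$ be the first index of a largest coordinate. Define

$$\mathrm{Alt}_i=\{\lambda\in(0,1)^K:\lambda_j\ge\lambda_i\text{ for some }j\ne i\},\qquad F(x,w)=\inf_{\lambda\in\mathrm{Alt}_{a^\star(x)}}\sum_kw_k\,d(x_k,\lambda_k).$$

The oracle allocation $w^\star(x)$ is a measurably chosen maximizer of $F(x,\cdot)$ over $\Delta_K$. We write $\omega=w^\star(\mu)$ and $T^\star(\mu)=1/F(\mu,\omega)$.

**Fact 1** (Garivier and Kaufmann, 2016, Lemma 3, Theorem 5 and Proposition 6). *Suppose $x$ has a unique best arm $a$. Then the maximizer $w^\star(x)$ is unique and has positive coordinates, and $w^\star$ is continuous at $x$. For every $w\in\Delta_K$ with positive coordinates,*

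$$F(x,w)=\min_{j\ne a}\big\{w_a\,d(x_a,z_j)+w_j\,d(x_j,z_j)\big\},\qquad z_j=\frac{w_ax_a+w_jx_j}{w_a+w_j}.$$

In particular, $0<T^\star(\mu)<\infty$, and $x\mapsto F(x,\omega)$ is continuous at $\mu$.

## 3 Algorithm

### 3.1 Sampling rule

Rounds $1,\dots,K$ pull the arms once each. In every round $t>K$, the algorithm draws $\theta_t\sim\Pi_{t-1}$ and then pulls arm $i$ with probability $w_i^\star(\theta_t)$. The rule does not involve δ, and in the analysis we let it run forever.

We work with a filtration that reveals the entire reward table from the start:

$$\mathcal G_t=\sigma\big(Y,\ (\theta_s,I_s)_{K<s\le t}\big),\qquad t\ge K.$$

The algorithm's fresh randomness in each round is independent of $Y$ and of the past. Therefore, for $t>K$,

$$\theta_t\mid\mathcal G_{t-1}\sim\Pi_{t-1},\qquad \mathbb P(I_t=i\mid\mathcal G_{t-1},\theta_t)=w_i^\star(\theta_t).\tag{1}$$

### 3.2 Stopping rule

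The generalized likelihood ratio (GLR) statistic of arm $i$ is

$$\Gamma_i(t)=\inf_{\lambda\in\mathrm{Alt}_i}\sum_kN_k(t)\,d(\hat\mu_k(t),\lambda_k).$$

Let $J_t$ be the first index maximizing $\Gamma_i(t)$. The algorithm stops at

$$\tau_\delta=\inf\{t>K:\Gamma_{J_t}(t)\ge\beta(t,\delta)\}$$

and recommends $\hat a=J_{\tau_\delta}$. The threshold is $\beta(t,\delta)=h(t)+b(\delta)$, where

$$h(t)=6\log\big(1+\log(t+1)\big),\qquad b(\delta)=2\,C_{\exp}\Big(\frac12\log\frac{K-1}\delta\Big).$$

Here $C_{\exp}:\mathbb R_+\to\mathbb R_+$ is the explicit calibration function of Kaufmann and Koolen (2021). We need only the following properties.

**Fact 2** (Kaufmann and Koolen, 2021, Theorem 7 and the discussion after it). *One has $C_{\exp}(x)/x\to1$ as $x\to\infty$. For any possibly randomized sampling rule that begins by pulling each arm once, any nonempty set $S$ of arms and any $x>0$,*

$$\mathbb P\Big(\exists t\ge K:\ \sum_{j\in S}\big[N_j(t)\,d(\hat\mu_j(t),\mu_j)-3\log(1+\log N_j(t))\big]^+\ge|S|\,C_{\exp}(x/|S|)\Big)\le e^{-x}.$$

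## 4 Main Results

The three theorems below are Theorems 1–3 of Ariu and Komiyama (2026), stated for the larger class of priors in Section 2.1.

### 4.1 Correctness and sample complexity

**Theorem 1** (δ-correctness). *For each $\delta\in(0,1)$, the time $\tau_\delta$ is almost surely finite and $\mathbb P(\hat a\ne a^\star)\le\delta$.*

**Theorem 2** (Expected sample complexity).

$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\le T^\star(\mu).$$

This matches the lower bound of Garivier and Kaufmann (2016, Theorem 1).

### 4.2 From inaccurate draws to stabilization

For $r>0$, put $U_i=[\mu_i-r,\mu_i+r]$ and $B_r=\prod_iU_i$. We always take $r$ small enough that $B_r\subset(0,1)^K$. The number of inaccurate draws is

$$D=\sum_{t>K}\mathbf 1\{\theta_t\notin B_r\}.$$

**Proposition 1** (Finitely many inaccurate draws). *If $w_i^\star(x)\ge c>0$ for all arms $i$ and all $x\in B_r$, then $\mathbb E[D]<\infty$.*

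**Theorem 3** (Integrable stabilization). *For each $\alpha\in(0,1)$, the time*

$$t_\alpha=\inf\Big\{t>K:\ J_s=a^\star\text{ and }\Gamma_{a^\star}(s)\ge\frac{1-\alpha}{T^\star(\mu)}\,s\text{ for all }s\ge t\Big\}$$

*has finite expectation.*

## 5 Sufficient Exploration from Posterior Odds

### 5.1 Summable posterior odds

Define the posterior odds against $U_i$, and their sum over all sample sizes, by

$$O_{i,n}=\frac{1-\pi_{i,n}(U_i)}{\pi_{i,n}(U_i)},\qquad R_i=\sum_{n\ge0}O_{i,n}.$$

The variable $R_i$ depends only on row $i$ of the reward table. Hence $R_1,\dots,R_K$ are independent and $\mathcal G_K$-measurable.

Let $m>0$ be the smallest of the $2K$ prior masses $\pi_i\big(\mu_i\pm[r/3,2r/3]\big)$, and let $q=1-4r^2/9$.

**Lemma 1.** *For every arm $i$ and every $n\ge0$, one has $\mathbb E[O_{i,n}]\le q^n/m$. Consequently, $\mathbb E[R_i]\le9/(4r^2m)$.*

*Proof.* Drop the index $i$. For $x,y\in(0,1)$, independence of the rewards gives

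$$\mathbb E\Big[\frac{L_n(x)}{L_n(y)}\Big]=\Big(\mu\,\frac xy+(1-\mu)\frac{1-x}{1-y}\Big)^n=\Big(1-\frac{(x-y)(y-\mu)}{y(1-y)}\Big)^n.\tag{2}$$

Let $V=(\mu+r,1)$ be the upper tail, and let $A=[\mu+r/3,\mu+2r/3]\subset U$. For $x\in V$ and $y\in A$, we have $(x-y)(y-\mu)\ge r^2/9$ and $y(1-y)\le1/4$. So (2) is at most $q^n$.

The Cauchy–Schwarz inequality gives $\pi(A)^2\le\int_AL_n\,d\pi\cdot\int_AL_n^{-1}\,d\pi$. Thus

$$\frac{\pi_n(V)}{\pi_n(U)}\le\frac{\int_VL_n\,d\pi}{\int_AL_n\,d\pi}\le\frac1{\pi(A)^2}\int_V\int_A\frac{L_n(x)}{L_n(y)}\,\pi(dy)\,\pi(dx).\tag{3}$$

By Tonelli's theorem, the right side has expectation at most $\pi(V)q^n/m$.

The same argument applies to $V=(0,\mu-r)$ and $A=[\mu-2r/3,\mu-r/3]$, where $x-y$ and $y-\mu$ both change sign. Adding the two tails gives the first claim. Summing over $n$ gives the second. ∎

### 5.2 Charging inaccurate draws to pulls

*Proof of Proposition 1.* Fix an arm $i$ and put $Q_i=\prod_{k\ne i}(1+R_k)$, which is almost surely finite by Lemma 1. In a round $t>K$, write

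$$p_k=\pi_{k,N_k(t-1)}(U_k)=\frac1{1+O_{k,N_k(t-1)}}\ge\frac1{1+R_k}.$$

A draw in $B_r$ leads to arm $i$ with probability at least $c$. So (1) gives

$$\mathbb P(I_t=i\mid\mathcal G_{t-1})\ge c\prod_kp_k\ge\frac{c\,p_i}{Q_i}.$$

Since $Q_i$ and $O_{i,N_i(t-1)}$ are $\mathcal G_{t-1}$-measurable, it follows that

$$\mathbb P(\theta_{t,i}\notin U_i\mid\mathcal G_{t-1})=O_{i,N_i(t-1)}\,p_i\le\frac1c\,\mathbb E\big[Q_i\,O_{i,N_i(t-1)}\mathbf 1\{I_t=i\}\mid\mathcal G_{t-1}\big].\tag{4}$$

Different pulls of arm $i$ have different values of $N_i(t-1)$. Hence, on every path,

$$\sum_{t>K}O_{i,N_i(t-1)}\mathbf 1\{I_t=i\}\le R_i.\tag{5}$$

Take expectations in (4) and sum over $t$ and $i$. By (5), independence of the $R_k$, and Lemma 1,

$$\mathbb E[D]\le\frac1c\sum_i\mathbb E[Q_iR_i]\le\frac Kc\prod_k\big(1+\mathbb E[R_k]\big)\le\frac Kc\Big(1+\frac9{4r^2m}\Big)^K.\qquad∎$$

### 5.3 Integrable stabilization

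*Proof of Theorem 3.* Put $\varepsilon=\alpha/4$. By Fact 1, we can choose $r$ so small that every $x\in B_r$ has unique best arm $a^\star$ and satisfies

$$w_i^\star(x)\ge(1-\varepsilon)\,\omega_i\quad\text{for all }i,\qquad F(x,\omega)\ge\frac{1-\varepsilon}{T^\star(\mu)}.\tag{6}$$

Proposition 1, with $c=(1-\varepsilon)\min_i\omega_i$, gives $\mathbb E[D]<\infty$.

By (1), the process $M_i(t)=\sum_{s=K+1}^t\big(\mathbf 1\{I_s=i\}-w_i^\star(\theta_s)\big)$ is a $(\mathcal G_t)$-martingale with increments in $[-1,1]$. At least $t-K-D$ of the draws up to time $t$ lie in $B_r$, so

$$N_i(t)\ge(1-\varepsilon)\,\omega_i\,(t-K-D)+M_i(t).\tag{7}$$

For $t>K$, let $\mathcal E_t$ be the event that some arm $i$ satisfies

$$M_i(t)<-\varepsilon\omega_it\qquad\text{or}\qquad|\bar Y_{i,n}-\mu_i|>r\ \text{ for some }n\ge(1-3\varepsilon)\,\omega_it.$$

The inequalities of Azuma and Hoeffding give

$$\mathbb P(\mathcal E_t)\le\sum_i\Big(e^{-\varepsilon^2\omega_i^2t/2}+\sum_{n\ge(1-3\varepsilon)\omega_it}2e^{-2nr^2}\Big),$$

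which decays exponentially in $t$. Therefore

$$Z=\frac{K+D}\varepsilon+\sum_{s>K}s\,\mathbf 1\{\mathcal E_s\}$$

has finite expectation.

Let $t>Z$. Then $K+D\le\varepsilon t$ and $\mathcal E_t$ does not occur. By (7),

$$N_i(t)\ge\big((1-\varepsilon)^2-\varepsilon\big)\omega_it\ge(1-3\varepsilon)\,\omega_it\qquad\text{for all }i.\tag{8}$$

Because $\mathcal E_t$ does not occur, (8) implies $\hat\mu(t)\in B_r$. Substituting (8) into the definition of $\Gamma_{a^\star}$ and using (6), we get

$$\Gamma_{a^\star}(t)\ge(1-3\varepsilon)\,t\,F(\hat\mu(t),\omega)\ge\frac{1-\alpha}{T^\star(\mu)}\,t.$$

For $i\ne a^\star$, the vector $\hat\mu(t)$ itself belongs to $\mathrm{Alt}_i$, so $\Gamma_i(t)=0$. Thus $J_t=a^\star$. This holds for every $t>Z$, and so $t_\alpha\le Z+1$. ∎

## 6 From Stabilization to the Final Guarantees

Stabilization bounds the stopping time directly. Fix $\alpha\in(0,1/2)$ and put

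$$H_\alpha=\sup_{t\ge0}\big(h(t)-\alpha t/T^\star(\mu)\big)\in[0,\infty).$$

Suppose an integer $t\ge t_\alpha$ satisfies $(1-2\alpha)t/T^\star(\mu)\ge b(\delta)+H_\alpha$. Then

$$\Gamma_{J_t}(t)\ge\frac{(1-\alpha)t}{T^\star(\mu)}\ge b(\delta)+H_\alpha+\frac{\alpha t}{T^\star(\mu)}\ge\beta(t,\delta).$$

Consequently, for every $\delta\in(0,1)$,

$$\tau_\delta\le t_\alpha+1+\frac{T^\star(\mu)}{1-2\alpha}\big(b(\delta)+H_\alpha\big).\tag{9}$$

### 6.1 Correctness

*Proof of Theorem 1.* By (9) and Theorem 3, $\tau_\delta$ is almost surely finite.

Fix $i\ne a^\star$ and let $S=\{i,a^\star\}$. Every $\lambda\in(0,1)^K$ that agrees with $\mu$ on $S$ lies in $\mathrm{Alt}_i$. Letting its other coordinates tend to the empirical means gives

$$\Gamma_i(t)\le\sum_{j\in S}N_j(t)\,d(\hat\mu_j(t),\mu_j).$$

Also, $h(t)\ge\sum_{j\in S}3\log(1+\log N_j(t))$. Fact 2 with $x=\log\frac{K-1}\delta$ therefore yields

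$$\mathbb P\big(\exists t>K:\Gamma_i(t)\ge\beta(t,\delta)\big)\le\frac\delta{K-1}.$$

Arm $i$ can be recommended only on this event. A union bound over $i\ne a^\star$ finishes the proof. ∎

### 6.2 Expected sample complexity

*Proof of Theorem 2.* Take expectations in (9). The quantities $\mathbb E[t_\alpha]$ and $H_\alpha$ are finite and do not depend on δ. By Fact 2, $b(\delta)/\log(1/\delta)\to1$ as $\delta\to0$. Hence

$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\le\frac{T^\star(\mu)}{1-2\alpha}.$$

Let $\alpha\downarrow0$. ∎

## 7 Limitations

Our bound on $\mathbb E[D]$ is explicit but exponential in $K$, because it credits exploration only to draws that are accurate in all coordinates at once. This does not affect the limit in Theorem 2, but it makes the bound uninformative at moderate δ.

The argument also needs a product prior and an oracle allocation whose coordinates are all positive near $\mu$. It does not directly cover identification problems in which the optimal allocation ignores some arms.

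## 8 Conclusion

Posterior tracking explores enough because accurate draws give weight to every arm, and the posterior odds against accuracy have an integrable sum. These two facts bound the expected number of inaccurate draws without any preliminary estimate of the pull counts. It remains open here whether an equally short argument can give a bound polynomial in $K$.

## A Polynomial Tails for the Pull Counts

The original proof passes through the estimate $\mathbb P(\min_iN_i(t)<C\log t)=O(t^{-p})$, for large constants $C$ and some $p>1$ (Ariu and Komiyama, 2026, Proposition 1). We did not need it, but the same computations give a stronger, linear version.

**Proposition 2.** *For each $\varepsilon\in(0,1/4)$, there is $p>1$ such that*

$$\mathbb P\big(N_i(t)<(1-3\varepsilon)\,\omega_it\text{ for some }i\big)=O(t^{-p}).$$

*Proof.* Choose $r$ and $c$ as in Section 5.3. Inequality (8) holds unless $K+D>\varepsilon t$ or $\mathcal E_t$ occurs. By Markov's inequality, it suffices to show $\mathbb E[D^p]<\infty$ for some $p>1$.

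Let $\Lambda$ bound $1/y$ and $1/(1-y)$ on $\bigcup_iU_i$, and choose $p\in(1,2]$ with $\Lambda^{p-1}q<1$. The likelihood ratio in (3) is at most $\Lambda^n$ and has mean at most $q^n$. Its $p$-th moment is therefore at most $(\Lambda^{p-1}q)^n$. Minkowski's integral inequality gives

$$\|O_{i,n}\|_p\le(\Lambda^{p-1}q)^{n/p}/m.$$

Thus each $R_i$ is in $L^p$. By independence, so is $W=\frac Kc\prod_k(1+R_k)\ge1$.

Put $\xi_t=\mathbf 1\{\theta_t\notin B_r\}$. For every $s\ge K$, (4) and (5) give $\mathbb E[\sum_{t>s}\xi_t\mid\mathcal G_s]\le W$. Since $D^2=\sum_{s>K}\xi_s(1+2\sum_{t>s}\xi_t)$, we obtain

$$\mathbb E[D^2\mid\mathcal G_K]\le W(1+2W)\le3W^2.$$

The conditional Jensen inequality now gives $\mathbb E[D^p]\le3\,\mathbb E[W^p]<\infty$. ∎

## B One-Parameter Exponential Families

Ariu and Komiyama (2026) leave open the extension to other reward models. Consider a regular one-parameter exponential family with densities $e^{\eta z-\psi(\eta)}$, where $\psi''>0$. Replace $(0,1)$ by its open interval of means, and use its likelihood and KL divergence in Sections 2 and 3.

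**Proposition 3.** *Theorems 1–3 hold in this model for every product of proper priors with full support.*

*Proof.* Facts 1 and 2 are proved for exponential families in the cited papers. The posteriors are almost surely well defined, because $\int L_{i,n}(x)/L_{i,n}(\mu_i)\,\pi_i(dx)$ is positive and has mean one. The Bernoulli model was used in only two further places.

The first is Hoeffding's inequality for $\bar Y_{i,n}$. The Cramér–Chernoff bound gives the required exponential decay in its place.

The second is (2). Drop the arm index, let $\eta_x$ be the natural parameter with mean $x$, and put $u=\eta_x-\eta_y$ and $v=\eta_y-\eta_\mu$. For $y$ between $\mu$ and $x$, the point $\eta_\mu+u$ lies between $\eta_\mu$ and $\eta_x$, and

$$\begin{aligned}\log\mathbb E\Big[\frac{L_1(x)}{L_1(y)}\Big]&=\psi(\eta_\mu+u)-\psi(\eta_\mu)-\psi(\eta_\mu+u+v)+\psi(\eta_\mu+v)\\&=-\int_0^u\!\int_0^v\psi''(\eta_\mu+s+s')\,ds'\,ds.\end{aligned}$$

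For $x\in V$ and $y\in A$, the numbers $u$ and $v$ have the same sign and are bounded away from zero. The right side is therefore at most a negative constant. Hence $\mathbb E[O_{i,n}]\le q^n/m$ holds with some other $q<1$, and $\mathbb E[R_i]<\infty$. Apart from the value of this bound, the rest of Sections 5 and 6 is unchanged. ∎
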